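# The Size of Exact Improvement Graphs for Compounded Moves: A Tight Bound for Vehicle Routing with a Fixed Fleet

Claude

*Autonomous unpublished manuscript*

Ergun, Orlin and Steele-Feldman build very large neighborhoods for the vehicle routing problem by compounding independent swaps and insertions. Their search uses an improvement graph with $O(n^2)$ arcs for $n$ cities and treats vehicle capacities heuristically. The graph becomes exact if it is copied once for every vector of vehicle loads. We prove that, for their position-ordered neighborhood, this construction is optimal up to a constant factor. Fix integers $m\ge2$ and $c\ge1$, and consider $m$ vehicles with integer demands and capacities at most $Q=n^c$. The smallest linear program that has distance-independent constraints and always returns the length of a best feasible neighbor has $\Theta(n^2Q^{m-1})$ inequalities in the worst case. For unit demands the size is $\Theta(n^{m+1})$. The lower bound is unconditional and holds for metric distances. For arbitrary algorithms and $c(m-1)\ge3$, we show that the Strong Exponential Time Hypothesis excludes time $O(Q^{m-1}n^{-\varepsilon})$ for every $\varepsilon>0$.

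(Very large scale neighborhood search; Vehicle routing problem; Extended formulations; Lower bounds)

## 1 Introduction

In this paper, we ask how large an auxiliary graph must be if its shortest path is to give a best neighbor of a vehicle routing. Building on the dynasearch of Potts and van de Velde [16], Ergun, Orlin and Steele-Feldman [7] define a neighbor by applying many independent moves at once. Sets of moves correspond to paths in an *improvement graph* with $O(n^2)$ arcs. They identify two obstacles for the vehicle routing problem (VRP). A path may overload a vehicle, and independence depends on how the cities of different routes are ordered. Their algorithm keeps one feasible path per node, so it may miss the best neighbor.

We determine the price of an exact search when cities are ordered by their positions on their routes. With a fixed number $m$ of vehicles, integer demands and capacities at most $Q$, recording all loads gives a graph with $O(n^2Q^{m-1})$ arcs. Our main result, Theorem 9, is a matching lower bound for $Q=n^c$, for all fixed integers $m\ge2$ and $c\ge1$. It applies to every linear program that finds the length of a best feasible neighbor and whose constraints do not depend on the distances. Theorem 10 is a conditional bound for arbitrary algorithms, weaker by a factor $n^{2+\varepsilon}$. The same method shows that the compounded weakly independent 2-opt neighborhood of the traveling salesman problem (TSP) needs such linear programs of size $\Theta(n^3)$. The authors of [7] report that they could not improve their cubic search for it.

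Lower bounds on the size of linear programs go back to Yannakakis [20]. Superpolynomial bounds are known for the TSP [9], for matching [17] and for knapsack problems with large weights [15]. Path formulations are studied in [10]. The treewidth bounds in [2] and [8] match dynamic programming up to a constant factor in the exponent. For running times, Abboud et al. [1] give conditional bounds for resource constrained paths. Cubic bounds for 3-opt [4] and for hop-bounded paths [12] were based on a hypothesis about all-pairs shortest paths that has since been refuted [3]. We know of no earlier bound that matches the number of arcs times the number of load vectors.

Our proof uses the hyperplane separation method (see [17]) with a signed weight of the kind used in [6] and [14]. It also adapts the decomposition of a set into spread pieces from [11] and [13]. The arguments in those four papers rest on independent random bits, whereas the variables in our problem are tied together by load equations. We therefore use random homomorphisms into a torus, which preserve these equations, and we decompose sets according to linear forms.

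## 2 Separable Costs on the Solutions of a Linear System

In this section, we prove a lower bound for minimizing a sum of two-variable costs under linear equations. In Section 3, each pair of variables will be the two ends of a swap, and the equations will balance the vehicle loads.

### 2.1 Systems and Their Width

Fix integer $D\times2$ matrices $U_1,\dots,U_L$ and an integer $J$ with $1\le J\le L-2$. Constants in this section may depend on these data, but not on the integer $N$. Let

$$\Lambda=\Big\{\xi=(\xi_1,\dots,\xi_L)\in(\mathbb R^2)^L:\ \sum_jU_j\xi_j=0\Big\},\qquad X=\Lambda\cap\{-N,\dots,N\}^{2L},$$

and let $\nu=\dim\Lambda$. Since $\Lambda$ has a basis of integer vectors, $|X|=\Omega(N^\nu)$. We will use the following *counting bound*. An affine subspace of dimension $b$ contains at most $(2N+1)^b$ points with coordinates in $\{-N,\dots,N\}$, because some $b$ coordinates determine the others.

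A function on $X$ is *separable* if it equals $\sum_jf_j(\xi_j)$ for some real functions $f_j$. A *generating family* is a family of nonnegative functions on $X$ whose nonnegative combinations include every nonnegative separable function.

Each $a\in\mathbb Z^L$ defines a *form* $\xi\mapsto\sum_ja_jU_j\xi_j$ with *support* $\{j:a_j\ne0\}$. The form is *short* if its support has at most $J$ elements. The system has *width at least $\rho$* if every family of short forms whose supports together contain more than $J$ indices has joint rank at least $\rho$ on $\Lambda$.

**Proposition 1** *(a) Let $D\ge2$, $J=\lceil D/2\rceil$ and $L=3J$. Let the $2L$ columns of $U_1,\dots,U_L$ be $(1,i,\dots,i^{D-1})^{\mathsf T}$ for $i=1,\dots,2L$. This system has width at least $D+2$.*

*(b) Let $L=3$ and $J=1$. The* triangle system, *whose three equations say that $\xi=((x,y),(y,z),(z,x))$, has width at least 3.*

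**Proof** (a) Any $D$ columns are linearly independent. From the given family choose forms one at a time, the $i$-th contributing $t_i\ge1$ new indices, until more than $J$ indices are covered. At least two forms are chosen, and at most $2J$ indices are covered. The columns of the other matrices span $\mathbb R^D$, so the covered $\xi_j$ can be prescribed freely in $\Lambda$.

The chosen forms are block triangular, and hence their rank is at least $\sum_i\min(2t_i,D)$. Every term is at least 2. If some term equals $D$, the sum is at least $D+2$. Otherwise it is at least $2(J+1)\ge D+2$.

(b) Each $U_j$ is injective, and any two of the three pairs determine $x$, $y$ and $z$. •

### 2.2 A Random Cost Function and a Signed Weight

Let $\eta=2^{-L}/(4L)$. With $A$ ranging over subsets of $\{1,\dots,L\}$, define

$$\Phi_0(z)=\sum_{|A|\le J}\prod_{j\in A}(z_j-1),\qquad \Phi_1(z)=\sum_{|A|\le J}\prod_{j\in A}z_j,\qquad \Phi=\Phi_0+\eta\Phi_1 .$$

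Suppose that $|K|\le J$, and set $z_j=1$ for $j\notin K$. Then $\Phi_0$ becomes $\prod_{j\in K}z_j$, and all $2^{|K|}$ coefficients of the multilinear polynomial left by $\Phi$ are at least $\eta$. By continuity of these coefficients, there is a constant $\gamma>0$ such that for every such $K$,

$$\Phi(z)\ge\eta/2\quad\text{if } z_j\ge0\ \ (j\in K)\ \text{ and }\ |z_j-1|\le\gamma\ \ (j\notin K).\tag{1}$$

Let $s=2J+2$, $\mathbb T=\mathbb R/\mathbb Z$ and $e(t)=\exp(2\pi it)$. Integrals over a torus use the uniform probability measure.

**Lemma 2** *There are an integer $k$, a closed set $G\subseteq\mathbb T^k$ and a nonnegative trigonometric polynomial $\mu(q)=\sum_{\lambda\in\mathbb Z^k}\hat\mu(\lambda)e(\langle\lambda,q\rangle)$ with $\hat\mu(0)=1$ such that:*

1. *no $L$ elements of $G$, repetitions allowed, sum to zero;*
2. *the integral of $\mu$ outside $G$ is at most $1/(2L)$;*
3. *$\sum_{\lambda\in V\setminus\{0\}}|\hat\mu(\lambda)|\le\gamma$ for every subspace $V\subseteq\mathbb R^k$ of dimension at most $sJ$.*

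**Proof** Let $k$ be large, $R=4L^2k$ and $M=\lfloor2^{k/(2L)}\rfloor$. Choose $M$ independent uniform points of $\mathbb T^k$.

A sum of $L$ of these points is uniform, even with repetitions. So some such sum lies in $[-\frac14,\frac14]^k$ with probability at most $M^L2^{-k}\le2^{-k/2}$. For $\lambda\ne0$, Hoeffding's inequality shows that the average of $e(\langle\lambda,\cdot\rangle)$ over the points has modulus greater than $M^{-1/4}$ with probability at most $4\exp(-\sqrt M/4)$. For large $k$ we can therefore fix the points so that no such sum lies in the cube, and these averages have modulus at most $M^{-1/4}$ for all nonzero $\lambda\in\{-R,\dots,R\}^k$.

Let $G$ be the union of the closed cubes of radius $1/(4L)$ about the points. Property 1 follows.

The Fejér kernel of degree $R$ is nonnegative, has integral 1, and is at most $1/(4Rt^2)$ for $0<|t|\le\frac12$. Its integral over $|t|>1/(4L)$ is thus at most $2L/R$. Let $\mu$ be the average of the $k$-fold products of this kernel centered at the $M$ points. Its integral outside $G$ is at most $2Lk/R=1/(2L)$.

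Finally, by the counting bound, the sum in Property 3 is at most $(2R+1)^{sJ}M^{-1/4}$. This tends to zero as $k$ grows. •

Fix $k$, $G$ and $\mu$. Let $\theta$ be a uniformly random $k\times D$ matrix over $\mathbb T$. Independently, let $\beta_1,\dots,\beta_L\in\mathbb T^k$ be uniform subject to $\sum_j\beta_j=0$. For $\xi\in X$ put $q_j=\theta U_j\xi_j+\beta_j$, and define

$$H(\xi)=|\{j:q_j\notin G\}|-1,\qquad W(\xi)=\Phi\big(\mu(q_1),\dots,\mu(q_L)\big).$$

The random function $H$ is separable. Since $\sum_jq_j=0$, Property 1 gives $0\le H\le L$. The weight $W$ is bounded in absolute value by a constant.

**Lemma 3** *For every $\xi\in X$, we have $\mathbb E[W(\xi)H(\xi)]\le-1/4$.*

**Proof** Any $J+1$ of the $q_j$ are independent and uniform, as $J+1\le L-1$. Hence $\mathbb E[\Phi_0]=1$. In $\mathbb E[\Phi_0\cdot\mathbf 1(q_j\notin G)]$ only the terms with $A\subseteq\{j\}$ survive, and they add up to the integral of $\mu$ outside $G$. Thus $\mathbb E[\Phi_0H]\le-1/2$. Moreover $\Phi_1\ge0$ and $\mathbb E[\Phi_1]\le2^L$, so $\eta\,\mathbb E[\Phi_1H]\le1/4$. •

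### 2.3 Spread Sets

We next show that a large fixed set rarely receives much negative weight. Call a nonempty set $Y\subseteq X$ *$\tau$-spread* if there is a set $K$ of at most $J$ indices with the following property: every short form whose support is not contained in $K$ takes each value on at most $\tau|Y|$ points of $Y$.

**Lemma 4** *If $Y$ is $\tau$-spread, then $\sum_{\xi\in Y}W(\xi)<0$ with probability $O(\tau^s)$.*

**Proof** Expand $\Phi(\mu(q_1),\dots,\mu(q_L))$ as a trigonometric polynomial on $(\mathbb T^k)^L$. It has a constant number of frequencies $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_L)$, each with at most $J$ nonzero entries $\lambda_j\in\mathbb Z^k$. Let $C$ be the sum of the moduli of its coefficients, and let $\kappa=\eta/(2C)$. Call one of these frequencies *large* if

$$\Big|\frac1{|Y|}\sum_{\xi\in Y}e\Big(\sum_j\langle\lambda_j,\theta U_j\xi_j\rangle\Big)\Big|>\kappa.\tag{2}$$

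Including the shifts $\beta_j$ would not change the left side. Let $V$ be spanned by the entries $\lambda_j$ with $j\notin K$ of all large frequencies.

Suppose first that $\dim V\le sJ$. The terms of the expansion that have $\lambda_j\in V$ for all $j\notin K$ add up to $\Phi(z)$, where

$$z_j=\mu(q_j)\quad(j\in K),\qquad z_j=\sum_{\lambda\in V}\hat\mu(\lambda)e(\langle\lambda,q_j\rangle)\quad(j\notin K).$$

All $z_j$ are real. By Property 3 and (1), $\Phi(z)\ge\eta/2$ at every point. None of the other terms has a large frequency, so their sum has average at least $-C\kappa=-\eta/2$ over $Y$. Hence $\sum_YW\ge0$.

It remains to bound the probability that $\dim V>sJ$. In that event we can choose large frequencies $\boldsymbol\lambda^1,\dots,\boldsymbol\lambda^s$ so that each $\boldsymbol\lambda^i$ has an entry $\lambda^i_{j_i}$, with $j_i\notin K$, outside the span $V_{i-1}$ of all entries of the earlier ones. The choice is possible because $\dim V_{i-1}\le(i-1)J<\dim V$. There are only a constant number of sequences with this independence property. Fix one, and let $E_i$ be the event that its first $i$ members are large.

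Choose $\alpha\in\mathbb Z^k$ orthogonal to $V_{i-1}$ but not to $\lambda^i_{j_i}$. Replace $\theta$ by $\theta+\alpha\psi^{\mathsf T}$, where $\psi\in\mathbb T^D$ is independent and uniform. This changes neither the distribution of $\theta$ nor whether $E_{i-1}$ holds. For $\boldsymbol\lambda^i$, it multiplies the summand in (2) by

$$e\Big(\Big\langle\psi,\sum_ja_jU_j\xi_j\Big\rangle\Big),\qquad a_j=\langle\alpha,\lambda^i_j\rangle .$$

The form defined by $a$ is short, and its support contains $j_i\notin K$. Fix $\theta$, square the left side of (2), and average over $\psi$. Only pairs of points of $Y$ on which the form agrees contribute, so the average is at most $\tau$. Markov's inequality gives $\Pr[E_i]\le(\tau/\kappa^2)\Pr[E_{i-1}]$. Thus $\Pr[E_s]\le(\tau/\kappa^2)^s$, and a union bound over the sequences completes the proof. •

Write $t^-=\max(-t,0)$. This function is convex and subadditive.

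**Lemma 5** *If the system has width at least $\rho$, then every $S\subseteq X$ satisfies*

$$\mathbb E\Big[\Big(\sum_{\xi\in S}W(\xi)\Big)^-\Big]=O(N^{\nu-\rho}).$$

**Proof** Let $\sigma=(2N+1)^{\nu-\rho}$. We claim that if $|S|>\sigma$, then $S$ contains a $\tau$-spread set for $\tau=(\sigma/|S|)^{1/(J+1)}$.

Begin with $Y=S$ and $K=\emptyset$. While some short form with support not contained in $K$ takes one value on more than $\tau|Y|$ points, restrict $Y$ to these points and add the support to $K$. If $|K|$ ever exceeds $J$, it does so within $J+1$ steps, and then $|Y|>\tau^{J+1}|S|=\sigma$. But the chosen forms are constant on $Y$ and have rank at least $\rho$ on $\Lambda$, so the counting bound gives $|Y|\le\sigma$. Hence the process ends with $|K|\le J$, which proves the claim.

Put $S_0=S$. While $|S_i|>\sigma$, remove such a set $Y_i$ from $S_i$ to obtain $S_{i+1}$. At most $\sigma$ points remain at the end. Since $W$ is bounded and $s=2(J+1)$, Lemma 4 bounds the expectation by a constant times

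$$\sigma+\sum_i|Y_i|\,\frac{\sigma^2}{|S_i|^2}.$$

For every removal but the last, use $|Y_i|/|S_i|^2\le1/|S_{i+1}|-1/|S_i|$. These terms telescope to at most $1/\sigma$. The last removal has $|Y_i|/|S_i|^2\le1/\sigma$. So the displayed quantity is at most $3\sigma$. •

### 2.4 Size of a Generating Family

**Theorem 6** *If the system has width at least $\rho$, then every generating family has $\Omega(N^\rho)$ members.*

**Proof** Let $g_1,\dots,g_r$ be the nonzero members, each scaled to have maximum 1. Every outcome of $H$ is a nonnegative combination of them. Its coefficients are at most $L$, because $H\le L$. Therefore

$$-\sum_\xi W(\xi)H(\xi)\le L\sum_{i=1}^r\Big(\sum_\xi W(\xi)g_i(\xi)\Big)^-.$$

Each $g_i$ is a convex combination of indicator functions of subsets of $X$. Taking expectations and applying Lemmas 3 and 5, we get $|X|/4=O(rN^{\nu-\rho})$. Since $|X|=\Omega(N^\nu)$, the theorem follows. •

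## 3 The Vehicle Routing Problem

In this section, we embed the systems of Proposition 1 in the compounded neighborhood. Constants may depend on $m$ and $c$.

### 3.1 The Neighborhood and Its Formulations

A *routing* consists of $m$ routes from a depot that together visit each of $n$ cities once. Demands and capacities are positive integers, and a routing is *feasible* if no vehicle is overloaded. We impose no limits on route lengths. The current routing $T$ is feasible. For a city $u$, let $pos(u)$ be its position on its route, and let $u^-$ and $u^+$ be its predecessor and successor.

For distinct cities $u,v$ with $pos(u)\le pos(v)$ there are three moves:

- a *swap* exchanges $u$ and $v$;
- an *insertion* moves $u$ to the place just after $v$;
- a *reverse insertion* moves $v$ to the place just before $u$.

Each has *span* $[pos(u),pos(v)]$. Two moves are *independent* if some position lies strictly between their spans. Independent moves alter disjoint sets of edges, so their changes in length add up. The *position-ordered neighborhood* $\mathcal N(T)$ consists of the feasible routings obtained by applying a set of pairwise independent moves, possibly empty.

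The PO-improvement graph of [7] omits a few of these sets, in which cities at nearby positions are involved. This does not affect our lower bounds. They hold for every subset of $\mathcal N(T)$ that includes the feasible sets of moves whose defining cities are pairwise at least five positions apart.

Fix $T$, the demands and the capacities. Following [5] and [6], a *formulation of size $r$* consists of:

- a polyhedron $P$ given by $r$ inequalities and any number of equations;
- a point $z_{T'}\in P$ for each $T'\in\mathcal N(T)$;
- for each metric $d$, an affine function $w_d$ such that $w_d(z_{T'})$ is the length $d(T')$ for all $T'\in\mathcal N(T)$, and $\min_Pw_d=\min_{T'\in\mathcal N(T)}d(T')$.

An *exact improvement graph* is an acyclic graph, chosen independently of $d$, whose source-sink paths represent precisely the members of $\mathcal N(T)$. Its arc costs depend on $d$ and add up along each path to the change in length. We count parallel arcs separately. The unit flows in such a graph give a formulation with one inequality per arc.

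**Proposition 7** *If all capacities are at most $Q$, there is an exact improvement graph with $O(n^2Q^{m-1})$ arcs.*

**Proof** A node records the first position at which a new span may begin and the current loads of vehicles $1,\dots,m-1$. These loads lie between 0 and $mQ$, and they determine the last load. An arc either advances the position by one, or applies a move with span $[p,p']$ and advances from $p$ to $p'+2$. Nodes with feasible loads are joined to the sink. There are $O(n^2)$ arcs for each load vector. •

### 3.2 Prescribing Moves by Distances

Let every route have $n/m$ cities, and set each capacity equal to the current load. A neighbor is then feasible exactly when no load changes.

Divide the first $20Z$ positions into $Z$ *cells* of 20 positions, where $20Z+5\le n/m$. In each cell, mark the cities of route $m$ at offsets 5 and 20 as its left and right *ports*. Ports have demand 1. We designate moves of two kinds.

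- A *jump* swaps the left port of a cell with the right port of the same or a later cell. It *covers* these cells and all cells between them, and it changes no load.
- A *transfer* inserts a city at offset 10 of a cell, its *tail*, after a city of another route at offset 15, its *head*. Both cities are marked. The transfer covers only this cell.

Each cell has at most one transfer, and a cell without one is *blank*. Two designated moves are independent exactly when they cover no common cell. A *tiling* is a set of designated moves that covers every cell exactly once. Given costs on the jumps, the cost of a tiling is the total cost of its jumps.

**Lemma 8** *For any designated moves and jump costs, there is a metric under which the length of the routing given by a tiling equals its cost plus a constant, and every other set of independent moves gives a longer routing than every tiling. Polynomially bounded integer costs give polynomially bounded integer distances.*

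**Proof** Call an edge *allowed* if it belongs to $T$ or is created by a designated move. A jump on $u,v$ creates the four edges $\{u,v^\pm\}$ and $\{v,u^\pm\}$. A transfer with tail $u$ and head $v$ creates $\{u^-,u^+\}$, $\{u,v\}$ and $\{u,v^+\}$. No edge is created by two designated moves.

We claim that a move which creates only allowed edges is designated. A move that removes $u$ and inserts it elsewhere creates $\{u^-,u^+\}$, so $u$ must be a tail. The allowed edges at a tail with head $v$ lead only to $u^-,u^+,v,v^+$. Hence the move is the designated transfer. This case includes swaps of consecutive cities.

Any other swap of $u$ and $v$ joins $u$ to both $v^-$ and $v^+$. Apart from $u^\pm$, the allowed neighbors of $u$ are as follows:

- for a port, the two route neighbors of each port with which it forms a jump;
- for a tail, its head and the successor of its head;
- for a head, its tail;
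- for a route neighbor of a tail, the other route neighbor of that tail;
- for any other route neighbor of a marked city, only marked cities at least four positions away;
- for all remaining cities, none.

Marked positions are multiples of 5. So the only allowed neighbors of $u$ that are two places apart on one route are the pair $u^\pm$ and the pairs in the first item. Thus the swap is a jump, and the claim holds.

Give the edges of $T$ length 0. Let $M_1$ exceed twice the sum of the absolute jump costs. Give the edges created by each designated move a total length equal to its cost (0 for a transfer) minus $M_1$ times the number of cells it covers. Give every other edge a length greater than twice the sum of the absolute lengths assigned so far. The stated comparisons now hold.

Every routing considered has $n+m$ edges. Adding a large constant to all lengths therefore preserves the comparisons, and it makes the lengths a metric. •

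### 3.3 Size of the Improvement Graph

Let $D=c(m-1)$, and let $B\le n$ be a positive integer. Index the coordinates of $\mathbb Z^D$ by pairs $(i,b)$ with $1\le i<m$ and $0\le b<c$. A transfer of a city with demand $B^b$ from vehicle $m$ to vehicle $i$ has as its *vector* the unit vector $(i,b)$. The opposite transfer has the negative vector. All cities other than tails have demand 1, so all capacities are at most $n^c$.

If the transfers in a tiling have total vector $w$, the load of vehicle $i$ changes by $\sum_bw_{i,b}B^b$. Provided that $\|w\|_\infty<B$, the tiling is feasible exactly when $w=0$. A *block* for $u\in\mathbb Z^D$ is a row of $\|u\|_1$ cells whose transfer vectors sum to $u$.

**Theorem 9** *Fix integers $m\ge2$ and $c\ge1$. For every sufficiently large multiple $n$ of $m$, there are demands, capacities at most $Q=n^c$, and a feasible routing $T$ such that every formulation of $\mathcal N(T)$ has size $\Omega(n^2Q^{m-1})$. For $c=1$, all demands are 1, all capacities are $n/m$, and the bound is $\Omega(n^{m+1})$.*

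**Proof** Suppose first that $D\ge2$, and take the system of Proposition 1(a). For each $j$, lay out $2N$ blocks for the first column of $U_j$, one blank cell, and $2N$ blocks for its second column. For each $(x,y)\in\{-N,\dots,N\}^2$, designate a jump that covers all of this stretch except its first $N+x$ and last $N+y$ blocks. After the $L$ stretches, add $N$ blocks for the negative of each column. No jump covers these.

A tiling uses exactly one jump in each stretch, since it must cover the blank cell. All remaining cells are covered by their transfers. If the jump in stretch $j$ has index $\xi_j$, the total vector is $\sum_jU_j\xi_j$. Both its entries and the number of cells are $O(N)$. We can therefore take $B=n$ and $N=\lfloor\delta n\rfloor$ for a small constant $\delta>0$. The feasible tilings then correspond to the points of $X$.

If $D=1$, we use the triangle system. Lay out four rows of $2N$ cells, with one blank cell between consecutive rows. The first row has transfers $+1$, the last has transfers $-1$, and the two middle rows are blank. Designate three kinds of jumps, with all indices in $\{-N,\dots,N\}$:

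- jump $(x,y)$ covers the last $N-x$ cells of row 1, the next cell, and the first $N+y$ cells of row 2;
- jump $(y',z)$ covers the last $N-y'$ cells of row 2, the next cell, and the first $N+z$ cells of row 3;
- jump $(z',x')$ covers the last $N-z'$ cells of row 3, the next cell, and the first $N-x'$ cells of row 4.

A tiling has one jump of each kind, with $y=y'$ and $z=z'$. It is feasible exactly when $x=x'$. Again the feasible tilings correspond to $X$, with $N=\Theta(n)$.

In both cases, let $T_\xi$ be the neighbor given by $\xi\in X$. Consider a formulation of size $r$, and let $g_i(\xi)\ge0$ be the slack of its $i$-th inequality at $z_{T_\xi}$. Given a nonnegative separable function $F=\sum_jf_j(\xi_j)$, assign the costs $f_j$ to the corresponding jumps and take $d$ from Lemma 8. Then

$$w_d(z_{T_\xi})-\min_Pw_d=F(\xi)-\min_XF .$$

By linear programming duality, the left side is a nonnegative combination of $g_1(\xi),\dots,g_r(\xi)$ with coefficients independent of $\xi$. Hence $1,g_1,\dots,g_r$ is a generating family. Theorem 6 gives $r=\Omega(N^{D+2})=\Omega(n^2Q^{m-1})$. •

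### 3.4 Running Time of Arbitrary Algorithms

In the $D$-orthogonal vectors problem we are given $D$ lists of $N$ vectors in $\{0,1\}^t$. We ask whether one vector can be chosen from each list so that every coordinate is zero in some chosen vector. The Strong Exponential Time Hypothesis (SETH) implies that, for fixed $D\ge2$ and $\varepsilon>0$, this cannot be decided in time $N^{D-\varepsilon}t^{O(1)}$ [18, 19].

The next reduction forces many numbers to agree by fixing their sum. This idea is from [1], where average-free sets play the role of our quadratic costs.

**Theorem 10** *Fix integers $m\ge2$ and $c\ge1$ with $c(m-1)\ge3$, and fix $\varepsilon>0$. Under SETH, no algorithm finds a best member of $\mathcal N(T)$ in time $O(Q^{m-1}n^{-\varepsilon})$ on all instances with capacities at most $Q=n^c$. This holds for polynomially bounded integer metrics, and for unit demands when $c=1$.*

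**Proof** Let $D=c(m-1)$, let $\mathbf e_1,\dots,\mathbf e_D$ be the unit vectors, and assume that $\varepsilon\le1$. A *selector* for $u$ consists of $N$ blocks for $u$ followed by a blank cell. For each permitted value $x\in\{1,\dots,N\}$, it has a jump covering everything in it except its first $x$ blocks.

For each list $i$, use a selector for $-t\mathbf e_i$ in which the value $y_i$ costs $-ty_i^2$. For each coordinate $a$, lay out $D$ *alternatives*. Each alternative contains a selector for every $\mathbf e_i$, in which the value $x$ costs $x^2$. In alternative $i$, the selector for $\mathbf e_i$ permits $x$ only if vector $x$ of list $i$ is zero in coordinate $a$. All other selectors permit every value.

Put blank separators, numbered $0,\dots,D$, before, between and after these alternatives. For $1\le i\le D$, designate one jump from separator 0 to separator $i-1$, and one from separator $i$ to separator $D$. In a tiling, these jumps leave exactly one alternative exposed. Let $x_{a,1},\dots,x_{a,D}$ be the values selected in it.

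The construction fits with $B=n=O(tN)$ and takes $O(n^2)$ time. A tiling is feasible exactly when $\sum_ax_{a,i}=ty_i$ for every $i$. Its cost is then

$$\sum_i\Big(\sum_ax_{a,i}^2-ty_i^2\Big)=\sum_{a,i}(x_{a,i}-y_i)^2 .$$

So a feasible tiling of cost zero exists exactly when the lists contain an orthogonal choice. By Lemma 8, a best neighbor reveals whether this is so. Time $O(n^{D-\varepsilon})$ would therefore contradict SETH. •

## 4 Related Search Problems

In this section, we describe two easier variants of the VRP search, and then apply Theorem 6 to the TSP.

### 4.1 Improving Neighbors and the Single Tour Order

With unit demands, it matters that Theorem 9 asks for a best neighbor.

**Proposition 11** *For unit demands and fixed $m$, an improving member of $\mathcal N(T)$ can be found in $O(n^2)$ time whenever one exists.*

**Proof** Take a feasible improving set of moves. Draw an arc between two vehicles for each move that shifts load, and a loop for each other move. Decompose these arcs into simple cycles and into simple paths that end at vehicles whose load increases. Each part has at most $m$ moves and is feasible by itself. Some part is improving. It therefore suffices to search the graph of Proposition 7 with all load changes between $-m$ and $m$. •

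The ordering matters as well. In the *single tour order* of [7], the routes are listed one after another, and spans are taken in this list.

**Proposition 12** *For the single tour order there is an exact improvement graph with $O(n^4)$ arcs, for any number of vehicles and any demands.*

**Proof** Since spans are disjoint, each route shares at most one move with earlier routes and at most one with later routes. Let a node record the first available city and the last move between two routes, if any. This suffices to check each final load when the next such move is made, or at the sink. There are $O(n^3)$ nodes, each with $O(n)$ outgoing arcs. •

### 4.2 Compounded Weakly Independent 2-opt Moves for the TSP

A compounded weakly independent 2-opt neighbor of the tour $T=(1,2,\dots,n,1)$ is obtained by dividing $2,\dots,n$ into intervals and reversing each interval. Formulations are defined as in Section 3.1.

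**Theorem 13** *The smallest formulation of this neighborhood has size $\Theta(n^3)$.*

**Proof** The graph with turn penalties in [7] gives the upper bound, with one arc for each pair of consecutive intervals.

For the lower bound, let $x,y,z$ range over $\{-N,\dots,N\}$, with $N=\Theta(n)$. Among the cities $3,\dots,n-1$, choose disjoint pairs $(a_x,a_x+1)$, followed by pairs $(b_y,b_y+1)$, followed by pairs $(c_z,c_z+1)$. Let $F=f_1(x,y)+f_2(y,z)+f_3(z,x)$ be nonnegative. Give the tour edges length 0. Give the *special* edges $\{a_x,b_y\}$, $\{b_y+1,c_z+1\}$ and $\{a_x+1,c_z\}$ the lengths $f_1(x,y)$, $f_2(y,z)$ and $f_3(z,x)$. Make all other edges very long. Reversing $[a_x+1,b_y]$ and $[b_y+1,c_z]$ gives a tour of length $F(x,y,z)$.

Consider any neighbor other than $T$ that has no very long edge. Take a maximal run of adjacent reversed intervals $[p_0+1,p_1],\dots,[p_{t-1}+1,p_t]$, each with at least two cities. It creates the edges $\{p_0,p_1\}$ and $\{p_{t-1}+1,p_t+1\}$, and the edges $\{p_i+1,p_{i+2}\}$ for $0\le i\le t-2$. All of them must be special.

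No special edge is a shift by one of another, so $t\ge2$. Then $p_1+1$ is the smaller end of a special edge, which forces $(p_0,p_1)=(a_x,b_y)$. The edge at $a_x+1$ forces $p_2=c_z$. Since $c_z+1$ is not the smaller end of a special edge, $t=2$. Any two such runs overlap, so there is only one.

Thus $T$ is a best neighbor, and the other tours just described exceed it by $F$. Add a constant to all lengths to obtain a metric. As in Theorem 9, the slacks of any formulation give a generating family for the triangle system. Theorem 6 now gives the bound $\Omega(n^3)$. •

## 5 Summary

For a fixed fleet of $m\ge2$ vehicles and capacities at most $Q=n^c$, with $c$ a fixed positive integer, exact linear programs for the position-ordered neighborhood have worst-case size $\Theta(n^2Q^{m-1})$. The graph that records every load vector attains this bound. The result concerns best neighbors and constraints that do not depend on the distances. For arbitrary algorithms our bound is conditional and leaves a gap of $n^{2+\varepsilon}$. We have not treated semidefinite formulations or weakly independent VRP moves.

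## References

[1] A. Abboud, K. Bringmann, D. Hermelin, and D. Shabtay, SETH-based lower bounds for subset sum and bicriteria path, *ACM Transactions on Algorithms* 18 (2022).

[2] P. Aboulker, S. Fiorini, T. Huynh, M. Macchia, and J. Seif, Extension complexity of the correlation polytope, arXiv:1806.00541.

[3] J. Alman and V. Vassilevska Williams, Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs, arXiv:2610.06783.

[4] M. de Berg, K. Buchin, B.M.P. Jansen, and G. Woeginger, Fine-grained complexity analysis of two classic TSP variants, arXiv:1607.02725.

[5] G. Braun, S. Pokutta, and D. Zink, Inapproximability of combinatorial problems via small LPs and SDPs, *Proceedings of STOC* (2015).

[6] S.O. Chan, J.R. Lee, P. Raghavendra, and D. Steurer, Approximate constraint satisfaction requires large LP relaxations, *Journal of the ACM* 63 (2016).

[7] Ö. Ergun, J.B. Orlin, and A. Steele-Feldman, Creating very large scale neighborhoods out of smaller ones by compounding moves: A study on the vehicle routing problem, working paper; journal version in *Journal of Heuristics* 12 (2006).

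[8] Y. Faenza, G. Muñoz, and S. Pokutta, New limits of treewidth-based tractability in optimization, arXiv:1807.02551.

[9] S. Fiorini, S. Massar, S. Pokutta, H.R. Tiwary, and R. de Wolf, Exponential lower bounds for polytopes in combinatorial optimization, *Journal of the ACM* 62 (2015).

[10] S. Fiorini and K. Pashkovich, Uncapacitated flow-based extended formulations, arXiv:1306.3119.

[11] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman, Rectangles are nonnegative juntas, *SIAM Journal on Computing* 45 (2016).

[12] T. Kociumaka and A. Polak, Bellman-Ford is optimal for shortest hop-bounded paths, *Proceedings of ESA* (2023).

[13] P.K. Kothari, R. Meka, and P. Raghavendra, Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs, *Proceedings of STOC* (2017).

[14] J.R. Lee, P. Raghavendra, and D. Steurer, Lower bounds on the size of semidefinite programming relaxations, arXiv:1411.6317.

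[15] S. Pokutta and M. Van Vyve, A note on the extension complexity of the knapsack polytope, *Operations Research Letters* 41 (2013).

[16] C.N. Potts and S.L. van de Velde, Dynasearch - Iterative local improvement by dynamic programming: Part I, The traveling salesman problem, Technical Report, University of Twente, 1995.

[17] T. Rothvoss, The matching polytope has exponential extension complexity, *Journal of the ACM* 64 (2017).

[18] V. Vassilevska Williams, On some fine-grained questions in algorithms and complexity, *Proceedings of the International Congress of Mathematicians* (2018).

[19] R. Williams, A new algorithm for optimal 2-constraint satisfaction and its implications, *Theoretical Computer Science* 348 (2005).

[20] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, *Journal of Computer and System Sciences* 43 (1991).
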